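# Exact Consistent Ranges for Fair Predictive Modeling

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, Galhotra, Sabri and Salimi certify a classifier from selection-biased data by bounding its unfairness on all populations consistent with the data and a data collection diagram. Their bound can equal 1 when the true worst case is 0. This paper computes both ends of the consistent range exactly, in polynomial time, under a graphical condition on the ancestors of the selection node. Under a second condition, the same holds in the presence of an external table of population statistics. Neither condition can be weakened: every ancestral graph that violates it occurs in a diagram for which the problem is NP-hard. For a further class of diagrams, it is NP-hard even to distinguish perfect fairness from nearly maximal unfairness. In the tractable cases, the most accurate certifiably fair classifier can be found to any precision in polynomial time.

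## 1 Introduction

Training data in policing, lending and healthcare contain only the people whom some process chose to record. Because of this **selection bias**, a model can be fair on its training data and unfair on the population it serves [13]. Zhu et al. [1] approach the problem through **consistent range approximation (CRA)**. A *repair* is a population that agrees with the biased data, with a causal diagram of the collection process, and with any external statistics. The *consistent range* $[\mathrm{CLB},\mathrm{CUB}]$ is the range of a fairness query $F$ over all repairs.

Their main result is a closed-form upper bound. Write $\Omega$ for the target population and $\Delta$ for the biased one. Split the attributes that drive selection into those with external statistics, $\mathbf U'$, and the rest, $\mathbf U^*$. Let $r$ denote the conditional rate of favorable predictions under $\Delta$. If group $s_1$ is favored in every admissible stratum $\mathbf a$, then

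$$
F(\Omega)\le\frac1{|\mathrm{Dom}(\mathbf A)|}\sum_{\mathbf a,\mathbf u'}\Big[\Omega(\mathbf u'\mid s_1,\mathbf a)\max_{\mathbf u^*}r(s_1,\mathbf a,\mathbf u',\mathbf u^*)-\Omega(\mathbf u'\mid s_0,\mathbf a)\min_{\mathbf u^*}r(s_0,\mathbf a,\mathbf u',\mathbf u^*)\Big].\tag{1}
$$

Outside the cases where they recover $F(\Omega)$ itself, their lower bound is 0. They do not characterize the repairs, and (1) uses only one conditional independence of the diagram. The loss can be total.

**Example 1.1.** A protected attribute $S$ and a test result $X$ are binary and causally unrelated. Both affect who is recorded, and the label is a slightly noisy copy of $X$. The classifier $h=X$ is accurate. It also satisfies statistical parity in every repair, since $S$ and $X$ are independent in all of them. Yet without external data the right side of (1) is 1. Only constant classifiers make that bound vanish for both orderings of the groups.

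We **compute the consistent range exactly**. What matters is the *immoralities* $X\to V\leftarrow Z$, with $X$ and $Z$ nonadjacent, among the ancestors of the selection node. When all of them satisfy a local condition, we parametrize every repair. We then show that the range is determined by sub-tables of bounded size, which gives a polynomial-time algorithm. When there are no immoralities, we can also use an external table, including tables that the method of [1] must discard. The exact range can then replace (1) in training **(Section 3)**.

We next show that **both conditions are best possible** among conditions on the ancestral graph of the selection node. We also identify diagrams for which no efficient certificate has a nontrivial guarantee of tightness, unless P = NP **(Section 4)**.

Section 2 fixes notation, and Section 5 discusses earlier work. The paper is theoretical and reports no experiments.

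## 2 Preliminaries and Background

| Symbol | Meaning |
|---|---|
| $\mathbf V=\mathbf X\cup\{Y\}$ | features and binary label |
| $S$, $\mathbf A$ | protected attribute, admissible attributes |
| $\mathcal G$, $C$ | data collection diagram, selection node |
| $\mathbf U$, $\mathbf H$ | parents of $C$, ancestors of $C$ other than $C$ |
| $\mathrm{Fa}(V)$ | the family $\{V\}\cup\mathrm{Pa}(V)$ |

**Algorithmic fairness.** All attributes have finite domains. A classifier $h:\mathrm{Dom}(\mathbf X)\to[0,1]$ gives the probability of a favorable prediction. For $S\in\mathbf X$ with values $s_0,s_1$ and for $\mathbf A\subseteq\mathbf V\setminus\{S\}$, the fairness query of [1] is

$$
F(\Omega)=\frac1{|\mathrm{Dom}(\mathbf A)|}\sum_{\mathbf a}\big|\mathbb E_\Omega[h\mid s_1,\mathbf a]-\mathbb E_\Omega[h\mid s_0,\mathbf a]\big|.
$$

Taking $\mathbf A=\emptyset$ gives statistical parity, and $\mathbf A=\{Y\}$ gives equalized odds. We make no assumption about which group is favored.

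### 2.1 Background on Selection Bias

A data collection diagram $\mathcal G$ is a directed acyclic graph on $\mathbf V\cup\{C\}$ in which $C$ has no children. A distribution $\Omega$ on $\mathbf V$ is *Markov* if it is the product of the conditional distributions of the attributes given their parents. In that case, for any topological order, each attribute is independent of any nonadjacent predecessor given its other predecessors.

The biased distribution is $\Delta(\mathbf v)\propto\Omega(\mathbf v)\Pr(C=1\mid\mathbf u)$. We assume that all attributes are recorded and that $\Delta$ is strictly positive. Like [1], we identify a large sample with its distribution.

### 2.2 Background on Optimization

We use two standard facts.

**Fact 2.1.** If a system of $k$ linear equations has a nonnegative solution, it has one with at most $k$ nonzero entries.

**Fact 2.2** (cylindrical decomposition [4, Ch. 11]). Fix the number of real variables and the degree. The realizable sign vectors of a list of rational polynomials can then be enumerated in polynomial time. Quantifiers can be eliminated from first-order formulas in polynomial time as well. In particular, the infimum and supremum of a bounded nonempty set of reals defined by such a formula can be computed exactly, as algebraic numbers.

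## 3 Fair Classification Under Selection Bias Using Exact Ranges

### 3.1 The Exact Consistent Range of a Fairness Query

**Definition 3.1 (External table).** An external table lists $\Omega(\mathbf e\mid\mathbf e')$ for all values of two disjoint sets $\mathbf E\subseteq\mathbf U\cup\{S\}\cup\mathbf A$ and $\mathbf E'\subseteq\{S\}\cup\mathbf A$. Either set may be empty.

This includes the tables $\Omega(\mathbf u'\mid s,\mathbf a)$ and $\Omega(s,\mathbf u)$ of [1]. It also includes tables that omit $S$, and unlabeled tables when selection depends on the label.

**Definition 3.2 (Possible repairs).** A repair is a Markov distribution of the form $\Omega(\mathbf v)=w(\mathbf u)\Delta(\mathbf v)$, with $w>0$, that agrees with the external table if one is given.

These are exactly the populations that could have produced $\Delta$, with selection probabilities proportional to $1/w$.

**Problem 3.3 (Exact CRA).** Fix $\mathcal G$ and $\mathrm{Dom}(\mathbf A)$. The input consists of the other domains and of rational tables for $\Delta$, $h$ and the external data. At least one repair is promised to exist. Compute $\mathrm{CLB}=\inf F(\Omega)$ and $\mathrm{CUB}=\sup F(\Omega)$ over all repairs.

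We thus measure data complexity. Below, "bounded" means bounded in terms of $\mathcal G$ and $|\mathrm{Dom}(\mathbf A)|$.

**Definition 3.4 (Benign immorality).** An *immorality* is a configuration $X\to V\leftarrow Z$ with $V\in\mathbf H\cup\{C\}$ and with $X\ne Z$ nonadjacent. It is *benign* if every parent of $V$ is a parent of $C$ or a common child of $X$ and $Z$.

In a benign immorality $X,Z\in\mathbf U$, since no node is its own child. Immoralities at $C$ are always benign.

For the lower bounds we must say where the binary attributes sit. Call $\mathcal G$ *label-downstream* if:

- $Y\notin\mathbf H$, and $Y$ is a child of every member of $\mathbf U$;
- either $S\notin\mathbf H$, or $S$ is a parentless member of $\mathbf U$.

**Theorem 3.5.** *For every diagram $\mathcal G$:*

*(a) If all immoralities are benign, exact CRA without external data takes polynomial time.*

*(b) If there are no immoralities, exact CRA with any external table takes polynomial time.*

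*For every label-downstream diagram, and already for deterministic classifiers:*

*(c) If some immorality is not benign, deciding $\mathrm{CUB}\ge1/2$ for equalized odds is NP-hard without external data.*

*(d) If $C$ has two nonadjacent parents other than $S$, the same question is NP-hard given a table $\Omega(z\mid s,y)$ for one of them.*

*(e) If some immorality has $X,Z\notin\mathbf U$, then for every constant $c\in(0,1)$ it is NP-hard to distinguish $\mathrm{CUB}=0$ from $\mathrm{CUB}\ge c$ for statistical parity, without external data.*

We begin with two reductions. First, every repair has the same conditional distribution of $\mathbf V\setminus\mathbf H$ given $\mathbf H$ as $\Delta$. Since a repair exists, this conditional distribution factorizes along $\mathcal G$. Hence $w\Delta$ is Markov exactly when its marginal on $\mathbf H$ is (cf. [2, Theorem 1]).

Second, every repair satisfies $\Omega(\mathbf v)=\Omega(\mathbf u)\Delta(\mathbf v\mid\mathbf u)$. Put $d=4|\mathrm{Dom}(\mathbf A)|$. Let $f(\mathbf u)\in\mathbb R^d$ list the numbers $\Delta(s,\mathbf a\mid\mathbf u)$ and $\mathbb E_\Delta[h\cdot\mathbb 1(s,\mathbf a)\mid\mathbf u]$, and set

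$$\Phi(\Omega)=\sum_{\mathbf u}\Omega(\mathbf u)f(\mathbf u).$$

We call the coordinates $\Omega(s,\mathbf a)$ of $\Phi(\Omega)$ the *group masses*. The query $F$ is a fixed semialgebraic function of $\Phi$, continuous wherever the group masses are positive.

#### 3.1.1 Absence of External Data Sources

Assume that all immoralities are benign, and fix a topological order of $\mathbf H$. Call $V\in\mathbf H$ a *head* if $\mathrm{Pa}(V)\subseteq\mathbf U$. For any other $V$, let $\ell(V)$ be its latest parent. Then

$$\mathrm{Pa}(V)\subseteq\mathrm{Fa}(\ell(V)).\tag{2}$$

Otherwise some parent of $V$ would form an immorality with $\ell(V)$. A parent of $V$ outside $\mathbf U$ would then be a child of $\ell(V)$, contradicting the choice of $\ell(V)$.

Iterating $\ell$ leads from each attribute to a head. The attributes that lead to the same head form a *block* $B$, and we write $\partial B\subseteq\mathbf U$ for the parents of that head. The set $\partial B$ precedes all of $B$. By (2) and induction, $\mathrm{Fa}(V)\subseteq B\cup\partial B$ for every $V\in B$.

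**Proposition 3.6.** *One can compute in polynomial time positive functions $\varphi_V$ of $\mathrm{Fa}(V)$, for $V\in\mathbf H$, such that the marginals of the repairs on $\mathbf H$ are exactly*

$$
\Omega_\theta=\prod_B\frac{\prod_{V\in B}\varphi_V\theta_V}{N_B},\qquad N_B=\sum_{\mathbf v_B}\prod_{V\in B}\varphi_V\theta_V .\tag{3}
$$

*Here $\theta_V$ is an arbitrary positive function of $\mathrm{Fa}(V)\cap\mathbf U$ when $V\in\mathbf U$, and $\theta_V=1$ otherwise. Each $N_B$ is a function of $\partial B$.*

*Proof.* *The factors.* Fix reference values $\mathbf v^\circ$. For $K\subseteq\mathbf H$ put

$$\Delta_K(\mathbf v_K)=\prod_{L\subseteq K}\Delta(\mathbf v_L,\mathbf v^\circ_{\mathbf H\setminus L})^{(-1)^{|K\setminus L|}}.$$

By Möbius inversion, $\Delta(\mathbf v_{\mathbf H})=\prod_K\Delta_K$. Since a repair exists, $\Delta(\mathbf v_{\mathbf H})$ is a product of functions of families and a function of $\mathbf U$. A factor that does not involve some member of $K$ cancels from $\Delta_K$. So $\Delta_K=1$ unless $K$ lies in $\mathbf U$ or in a family.

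Assign each $K\not\subseteq\mathbf U$ that lies in a family to one such family. Let $\varphi_V$ be the product of the $\Delta_K$ assigned to $\mathrm{Fa}(V)$. Then $\Delta(\mathbf v_{\mathbf H})/\prod_V\varphi_V$ depends only on $\mathbf u$.

*Every $\Omega_\theta$ is a repair.* In reverse order, define

$$\psi_V=\varphi_V\theta_V\prod_{W:\,\ell(W)=V}N_W,\qquad N_V=\sum_v\psi_V.$$

By (2), $\psi_V$ is a function of $\mathrm{Fa}(V)$. Hence $\psi_V/N_V$ is a conditional distribution of $V$ given its parents. Over a block, the product of these telescopes to $\prod_{V\in B}\varphi_V\theta_V$ divided by the normalizer of the head. This product sums to 1 over $\mathbf v_B$, so that normalizer is $N_B$. Thus $\Omega_\theta$ is Markov. Every $\theta_V$ and $N_B$ depends only on $\mathbf u$, and hence so does $\Omega_\theta/\Delta$.

*Every repair $\Omega$ is some $\Omega_\theta$.* We choose the $\theta_V$ in reverse order. The invariant on reaching $V$ is that the marginal of $\Omega$ on the attributes up to $V$ equals

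$$w_V\cdot\prod_{X\le V}\Big[\varphi_X\prod_{W>V,\ \ell(W)=X}N_W\Big],$$

where $w_V>0$ depends only on members of $\mathbf U$. This holds for the last attribute.

Only $w_V$ and the bracket with $X=V$ can involve $V$. That bracket and the conditional distribution of $V$ given its predecessors are both functions of $\mathrm{Fa}(V)$. Therefore

$$\theta_V:=w_V(v,\cdot)/w_V(v^\circ,\cdot)$$

depends only on $\mathrm{Fa}(V)$. It also depends only on $\mathbf U$. The domain is a product, so it depends only on $\mathrm{Fa}(V)\cap\mathbf U$. It equals 1 if $V\notin\mathbf U$. With this choice, the conditional distribution of $V$ is $\psi_V/N_V$.

Summing out $V$ leaves $w_V(v^\circ,\cdot)\,N_V$ times the earlier brackets. If $V$ is a head, we absorb $N_V$ into the weight. Otherwise it joins the bracket of $\ell(V)$. This restores the invariant. ∎

**Example 3.7.** Let $S\to M\to X$, with $X$ binary and $\mathbf U=\{S,X\}$. The blocks are $\{S\}$ and $\{M,X\}$, so

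$$\Omega(x\mid s)\propto\theta_X(x)\sum_m\varphi_M(s,m)\varphi_X(m,x).$$

All repairs therefore share one odds ratio $\omega$ between $S$ and $X$, say $\omega\ge1$. For $h=X$, the statistical parity gap is $\frac{\omega t}{1+\omega t}-\frac t{1+t}$ with $t>0$ free. The exact range is $\big[0,\frac{\sqrt\omega-1}{\sqrt\omega+1}\big]$, whereas (1) gives 1.

The number of parameters in (3) grows with the data, and $F$ is not convex in them. The next proposition removes this obstacle.

A *box* $D$ selects a nonempty $D_V\subseteq\mathrm{Dom}(V)$ for each $V\in\mathbf U$. For $\theta$ positive on the box, define $\Omega_{D,\theta}$ by (3) with all values and sums restricted to the box, and set it to zero elsewhere. For $V\in\mathbf U$ in block $B$, define recursively

$$k_V=d+\prod_{X\in\partial B}k_X.$$

A box is *small* if $|D_V|\le k_V$ for all $V\in\mathbf U$.

**Proposition 3.8.** *For every repair $\Omega$ there are a small box $D$ and parameters $\theta$ with $\Phi(\Omega_{D,\theta})=\Phi(\Omega)$. Conversely, every $\Omega_{D,\theta}$ is a limit of marginals of repairs.*

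*Proof.* Start from the full box and the parameters of $\Omega$, and treat the members of $\mathbf U$ in order. On reaching $V\in B$, we have already reduced the attributes in $\partial B$. For a vector $\lambda\ge0$ indexed by $D_V$, consider

$$\sum_{\mathbf v_B}\lambda(v)\prod_{W\in B}\varphi_W\theta_W\quad\text{for each value of $\partial B$ in the box},\qquad \sum_{\mathbf u}\lambda(v)\,\Omega_{D,\theta}(\mathbf u)f(\mathbf u),$$

with the sums taken over the current box. These are at most $k_V$ linear functions of $\lambda$. By Fact 2.1, some $\lambda\ge0$ with at most $k_V$ nonzero entries gives them the same values as $\lambda\equiv1$. This $\lambda$ is nonzero because $N_B>0$.

Replace $D_V$ by the support of $\lambda$, and $\theta_V$ by $\lambda\theta_V$. The first group of equations keeps $N_B$ unchanged. No other normalizer sums over $V$ or contains $\theta_V$. So the new distribution is $\lambda(v)$ times the old one, and the second group of equations keeps $\Phi$ unchanged.

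For the converse, extend $\theta_V$ by $\epsilon$ wherever $v\notin D_V$, and by 1 at its other missing arguments. Fix a value of $\partial B$ in the box. Every term of $N_B$ that leaves the box contains a factor $\epsilon$, and the other terms are unchanged. As $\epsilon\to0$, the resulting repairs therefore converge to $\Omega_{D,\theta}$ on the box. The limit has total mass 1 there, so the mass outside tends to 0. ∎

*Proof of Theorem 3.5(a).* Consider the values of $F$ at those $\Omega_{D,\theta}$ that have a small box and positive group masses. By Proposition 3.8, this set contains the values of $F$ on repairs and lies in their closure. Its infimum and supremum are therefore CLB and CUB.

There are polynomially many small boxes. On each, $\Phi$ is a rational function of bounded degree in boundedly many parameters, with coefficients computable in polynomial time. Apply Fact 2.2 to the disjunction over all small boxes. ∎

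#### 3.1.2 Presence of External Data Sources

An external table can force a repair to spread over many values, so small boxes no longer suffice. We use convexity instead.

*Proof of Theorem 3.5(b).* *The repairs.* With no immoralities, each nonempty parent set in $\mathbf H\cup\{C\}$ lies in the family of its latest member. Consequently, any positive distribution on $\mathbf H$ that is a product of functions of families is Markov. To see this, normalize the factor of the last attribute, move its normalizer into the factor of its latest parent, and repeat.

Since $\mathbf U$ itself lies in a family, every distribution $w\Delta$ has this product form on $\mathbf H$. So the repairs correspond to the positive distributions $p$ of $\mathbf U$ that satisfy the table. The table constraints are linear and have a positive solution. The closure of this set is therefore the polytope $P$ of all distributions satisfying them. It remains to define $\Phi(P)$ by a formula of polynomial size in boundedly many variables.

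*Splitting the constraints.* Let $\zeta\in\mathbb R^d$ be a proposed value of $\Phi$ whose group masses sum to 1. Split $p$ into pieces $p_c$ according to the value $c$ of $\mathbf E\cap\mathbf U$. The table says

$$\sum_{\mathbf u}p(\mathbf u)\Delta(\mathbf e,\mathbf e'\mid\mathbf u)=\Omega(\mathbf e\mid\mathbf e')\,\zeta(\mathbf e'),$$

where $\zeta(\mathbf e')$ is the appropriate sum of group masses. Each equation involves a single piece, and each piece occurs in at most $2|\mathrm{Dom}(\mathbf A)|$ equations.

Let $P_c(\zeta)$ be the set of nonnegative solutions for piece $c$. It is bounded, because each column of its coefficient matrix sums to 1. Write $f(p_c)=\sum_{\mathbf u}p_c(\mathbf u)f(\mathbf u)$. Then $\zeta\in\Phi(P)$ exactly when $\zeta$ lies in the Minkowski sum $\sum_cf(P_c(\zeta))$. By the separation theorem, this means that every $P_c(\zeta)$ is nonempty and

$$\lambda\cdot\zeta\le\sum_c\max_{p_c\in P_c(\zeta)}\lambda\cdot f(p_c)\qquad\text{for all }\lambda\in\mathbb R^d.\tag{4}$$

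*Removing the maxima.* For each $c$ and each linearly independent set of columns, possibly empty, take the least-squares solution supported on those columns. Call it a *candidate*. There are polynomially many candidates, each linear in $\zeta$, and every vertex of $P_c(\zeta)$ is one of them.

Whether a candidate lies in $P_c(\zeta)$ is decided by the signs of linear forms in $\zeta$. Which of two candidates has the larger value of $\lambda\cdot f$ is decided by the sign of a bilinear form in $(\zeta,\lambda)$. Enumerate the realizable sign vectors of all these forms by Fact 2.2. For each sign vector under which every piece has a feasible candidate, record a best feasible candidate for each piece.

This gives polynomially many tuples of candidates. Nonemptiness and (4) together are equivalent to the following statement: for every $\lambda$, some recorded tuple $(p_c)$ is feasible at $\zeta$ and satisfies $\lambda\cdot\zeta\le\sum_c\lambda\cdot f(p_c)$. This is the required formula. Restrict it to positive group masses and apply Fact 2.2 to the values of $F$. ∎

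#### 3.1.3 Summary of the results, and bounds for other diagrams

When $\mathcal G$ is label-downstream and $S\notin\mathbf H$, Theorem 3.5 is a complete classification.

| Immoralities | No external data | Arbitrary external table |
|---|---|---|
| none | polynomial | polynomial |
| some, all benign | polynomial | NP-hard |
| one that is not benign | NP-hard | NP-hard |

Every ancestral graph of $C$ occurs in such a diagram, obtained by adding $S$ and $Y$ as new nodes. So no weaker condition on that graph can replace the one in (a) or (b), unless P = NP.

The algorithms still give certificates for other diagrams, because adding edges only enlarges the set of repairs. In particular, completing the graph on $\mathbf V$ and applying (b) gives a valid range for every diagram and every table. This range is optimal when only $\mathrm{Pa}(C)$ is known. It is never worse than the two-sided form of (1) for $\mathbf U=\mathrm{Pa}(C)$, which holds on all of these repairs.

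There is also a closed form that improves (1) and allows any $\mathrm{Dom}(\mathbf A)$.

**Proposition 3.9.** *Partition $\mathbf U\setminus(\{S\}\cup\mathbf A)$ into $\mathbf U',\mathbf I,\mathbf U^*$, where $\mathbf I$ is d-separated from $S$ given $\mathbf A\cup\mathbf U'$. Let $r_s=\mathbb E_\Delta[h\mid s,\mathbf a,\mathbf u',\mathbf i,\mathbf u^*]$. Every repair satisfies*

$$F(\Omega)\le\frac1{|\mathrm{Dom}(\mathbf A)|}\sum_{\mathbf a}\max_{s\ne s'}\sum_{\mathbf u'}\max_{\mathbf i}\Big[\Omega(\mathbf u'\mid s,\mathbf a)\max_{\mathbf u^*}r_s-\Omega(\mathbf u'\mid s',\mathbf a)\min_{\mathbf u^*}r_{s'}\Big].$$

*Proof.* The rates $r_s$ are the same under $\Omega$ and $\Delta$. By the d-separation,

$$\mathbb E_\Omega[h\mid s,\mathbf a]=\sum_{\mathbf u',\mathbf i}\Omega(\mathbf u'\mid s,\mathbf a)\,\Omega(\mathbf i\mid\mathbf a,\mathbf u')\,\mathbb E_\Omega[r_s\mid s,\mathbf a,\mathbf u',\mathbf i].$$

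Subtract the expressions for $s$ and $s'$, and bound the inner expectations by their extreme values. Both groups use the same weights on $\mathbf i$, so the average over $\mathbf i$ is at most the maximum. ∎

The choice $\mathbf I=\emptyset$ is the two-sided form of (1), and no other choice gives a larger bound. In Example 1.1, $\mathbf I=\{X\}$ gives 0.

### 3.2 Fair ML with Exact Ranges

**Corollary 3.10.** *In cases (a) and (b), let $\tau,\epsilon\in(0,1)$ be rational. One can find a randomized classifier with $\mathrm{CUB}\le\tau$ whose error under $\Delta$ is within $\epsilon$ of the least possible for such classifiers. The time is polynomial in the input size and $\log(1/\epsilon)$.*

*Proof.* As a function of $h$, CUB is convex and 2-Lipschitz in the maximum norm, and it vanishes on constants. So the feasible classifiers form a convex body containing the cube of radius $\tau/2$ around $h\equiv1/2$. Theorem 3.5 decides membership in this body, and the error is affine in $h$.

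Weak linear optimization takes polynomial time over a convex body given by a membership oracle and known inner and outer balls [6, Section 4.3]. Solve this problem to sufficiently high precision. Then shrink the answer slightly toward $h\equiv1/2$ to make it exactly feasible. ∎

## 4 Hardness and Selection Bias

Immoralities that are not benign let the data impose arbitrary linear equations on the repairs. We first show that equalized odds is hard to maximize under such equations. The argument adapts Matsui's proof that minimizing a product of two linear forms is NP-hard [5].

**Lemma 4.1.** *From a 3-CNF formula one can compute in polynomial time a finite set $J$, a matrix $\Gamma$, a positive distribution $\pi^\circ$ on $J$ with $\Gamma\pi^\circ=0$, and maps $\eta:J\to(0,1)$ and $b:J\to\{0,1\}$ with the following property. On the set $K$ of distributions $\pi$ with $\Gamma\pi=0$, the maximum of*

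$$\rho(\pi)=\frac12\left[\frac{\sum_j\pi_j\eta_jb_j}{\sum_j\pi_j\eta_j}+\frac{\sum_j\pi_j(1-\eta_j)b_j}{\sum_j\pi_j(1-\eta_j)}\right]$$

*is $1/2$ if the formula is satisfiable, and is smaller otherwise.*

*Proof.* Take variables $x_i$ and $y_{ik}$ in $[0,1]$, with $1\le i\le n$ and $1\le k<i$. Require $y_{ik}\ge x_i+x_k-1$. Also require the three literals of each clause, read as $x_i$ or $1-x_i$, to sum to at least 1. Call this polytope $\mathcal P$, and put

$$L=1+\sum_i3^ix_i,\qquad W=1+\sum_i(2\cdot3^i+9^i)x_i+2\sum_{k<i}3^{i+k}y_{ik}.$$

On $\mathcal P$ we have

$$x_ix_k-y_{ik}\le\min\{x_ix_k,\,(1-x_i)(1-x_k)\}\le x_i(1-x_i).$$

The last step averages the two terms with weights $1-x_i$ and $x_i$. Since $2\sum_{k<i}3^k=3^i-3$, it follows that

$$W-L^2=\sum_i9^ix_i(1-x_i)-2\sum_{k<i}3^{i+k}(x_ix_k-y_{ik})\ge\sum_i3^{i+1}x_i(1-x_i).$$

So $W\ge L^2$ on $\mathcal P$, and equality forces $x$ to be a satisfying assignment. Conversely, a satisfying assignment with $y_{ik}=x_ix_k$ gives equality.

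Next we move $\mathcal P$ into a simplex. Each of its $N$ inequalities has slack at most 2. Divide the slacks by $3N$ and append one coordinate to make their sum 1. This gives affine functions $t_j$, all positive when every variable equals $1/2$. The variables are themselves slacks, so $L=\sum_jL_jt_j$ and $W=\sum_jW_jt_j$ with $L_j,W_j\ge1$.

Put $\pi_j=L_jt_j/L$. The image of $\mathcal P$ is the set of distributions in the linear span of the vectors $(L_jt_j(x,y))_j$. Indeed, take such a distribution, divide it coordinatewise by $L_j$, and normalize. The result is a nonnegative affine combination of vectors $t(x,y)$, and hence the vector $t$ of a point of $\mathcal P$.

With $\alpha_j=1/L_j$ and $\beta_j=W_j/L_j$, we have $(\alpha\cdot\pi)(\beta\cdot\pi)=W/L^2$. For each $j$, define a distribution $q_j$ of a label $Y$ and a prediction $b$ by

$$q_j(Y=1,b)=\tfrac{\alpha_j}4\pm\kappa,\qquad q_j(Y=0,b)=\tfrac{2-\alpha_j}4\pm\kappa(1-2\beta_j).$$

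The sign is $+$ for $b=1$, and $\kappa>0$ is small enough to make every entry positive. Under the mixture $\sum_j\pi_jq_j$, put $a=\Pr(Y=1)=\alpha\cdot\pi/2$. The true and false positive rates sum to

$$1+\frac\kappa a+\frac{\kappa(1-2\beta\cdot\pi)}{1-a}=1+\kappa\,\frac{1-(\alpha\cdot\pi)(\beta\cdot\pi)}{a(1-a)}.$$

This is at most 1, and equality is attainable exactly when the formula is satisfiable.

Finally, split each $j$ into two indices $(j,b)$ with masses in the fixed proportions $q_j(b)$. These proportions are further homogeneous linear equations. Set $\eta_{(j,b)}=q_j(Y=1\mid b)$. ∎

Since $K$ contains a positive point, its positive points are dense. The supremum of $\rho$ over them is therefore its maximum over $K$.

**The path construction.** Let $\mathcal G$ be label-downstream, let $V\in\mathbf H$, and let $\mathbf Q$ be a nonempty set of parents of $V$. Take a shortest directed path $V=V_0\to\dots\to V_m$ to $\mathbf U$. Only its last node lies in $\mathbf U$, and it avoids $S$ and $Y$. Choose a positive distribution $\pi^\circ$ on a set $J$ and a function $g(\mathbf q,j)$ with

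$$|g|<2^{-m},\qquad\sum_j\pi_j^\circ g(\mathbf q,j)=0,\qquad\sum_{\mathbf q}g(\mathbf q,j)=0.$$

Define $\Delta$ as follows.

- The attributes in $\mathbf Q\cup\{S\}$ are independent and uniform.
- Given $\mathbf q$, the attribute $V_0$ equals $j$ with probability $\pi_j^\circ(1+2^mg(\mathbf q,j))$.
- Each $V_{i+1}$ copies $V_i$ with probability $1/2$, and is otherwise drawn from $\pi^\circ$.
- The label depends only on $V_m$, through positive probabilities.
- All remaining attributes have one-point domains.

Then $\Delta$ is positive and Markov, and $\Delta(V_m=j\mid\mathbf q)=\pi_j^\circ(1+g(\mathbf q,j))$.

**Lemma 4.2.** *Let $\pi$ be a positive distribution on $J$. Suppose that the attributes in $\mathbf Q$ are mutually independent under the distribution proportional to $1+\sum_j\pi_jg(\mathbf q,j)$. Then $w=\pi_{V_m}/\pi^\circ_{V_m}$ defines a repair.*

*Proof.* Put $w_i(v_i)=\mathbb E_\Delta[w\mid v_i]$, and note that $\mathbb E_\Delta[w\mid\mathbf q]=1+\sum_j\pi_jg(\mathbf q,j)$. Under $w\Delta$, the set $\mathbf Q$ has the stated distribution. The conditional distributions along the path are

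$$\frac{\Delta(v_0\mid\mathbf q)\,w_0(v_0)}{\mathbb E_\Delta[w\mid\mathbf q]}\qquad\text{and}\qquad\frac{\Delta(v_{i+1}\mid v_i)\,w_{i+1}(v_{i+1})}{w_i(v_i)}.$$

The other factors are unchanged, so $w\Delta$ is Markov. ∎

*Proof of Theorem 3.5(c).* Take an immorality $X\to V\leftarrow Z$ and a parent $T\notin\mathbf U$ of $V$ that is not a common child of $X$ and $Z$. Note that $T\ne S,Y$. There are two cases.

1. Some other parent of $V$ is nonadjacent to $T$. Rename that parent $X$ and put $\mathbf R=\{X\}$.
2. Otherwise $T$ differs from $X$ and $Z$, is adjacent to both, and is a parent of at least one. Put $\mathbf R=\{X,Z\}$.

Apply the path construction with $\mathbf Q=\mathbf R\cup\{T\}$ and the data of Lemma 4.1. The attributes in $\mathbf R$ are binary. The values of $T$ are triples $(i,\mathbf c,\sigma)$, where $i$ is a row of $\Gamma$, $\mathbf c\in\mathrm{Dom}(\mathbf R)$ and $\sigma=\pm1$. For small $\epsilon>0$, set

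$$g\big(\mathbf r,(i,\mathbf c,\sigma),j\big)=\epsilon\sigma\,\mathbb 1(\mathbf r=\mathbf c)\,\Gamma_{ij}.$$

Let $\Delta(Y=1\mid V_m=j)=\eta_j$. Let $h=b_{V_m}$ on group $s_1$, and $h=0$ on group $s_0$. In any repair, $F$ then equals $\rho$ evaluated at the distribution of $V_m$ given $s_1$. By Lemma 4.2, every positive $\pi\in K$ occurs as this distribution. We show that nothing outside $K$ occurs.

The weight $w$ of a repair can depend only on $\mathbf R$, $S$ and $V_m$. For each joint value $(\mathbf r,s)$, let $\pi^{\mathbf r,s}$ be the distribution proportional to $\pi_j^\circ w(\mathbf r,s,j)$. Summing over $\sigma$ shows that this is the distribution of $V_m$ given $(\mathbf r,s)$. Moreover,

$$\Omega\big(\mathbf r,s,(i,\mathbf c,\sigma)\big)\propto\Omega(\mathbf r,s)\Big(1+\epsilon\sigma\,\mathbb 1(\mathbf r=\mathbf c)\,(\Gamma\pi^{\mathbf r,s})_i\Big).\tag{5}$$

If $S\notin\mathbf R$, condition on a value of $S$ in what follows. This is legitimate because $S$ can be placed first in the topological order, or else is independent of $\mathbf H$ in every repair.

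The path comes after $\mathbf Q$ in the order, and the remaining members of $\mathbf H$ are constant. The Markov property therefore gives $X\perp T$ in case 1. In case 2, $T$ precedes the later of $X$ and $Z$, so it gives $X\perp Z\mid T$.

Fix $i$ and $\mathbf c$, and view (5) as two arrays indexed by $\mathbf r$, one for each sign. They agree except possibly at $\mathbf r=\mathbf c$. In case 1 they are proportional. In case 2 both are $2\times2$ tables with odds ratio 1. Either way they must agree at $\mathbf c$ too, so $(\Gamma\pi^{\mathbf c,s})_i=0$.

Thus every $\pi^{\mathbf r,s}$ lies in $K$. By convexity, so does the distribution of $V_m$ given $s_1$. Hence $\mathrm{CUB}=\max_K\rho$, and Lemma 4.1 applies. ∎

*Proof of Theorem 3.5(d).* Let $X$ and $Z$ be the two parents. Under $\Delta$, let $S,X,Z$ be independent, with $S$ uniform, $X\sim\pi^\circ$, and $Z$ uniform on the pairs $(i,\sigma)$. For small $\epsilon>0$, set

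$$\Delta\big(Y=1\mid X=j,\,Z=(i,\sigma)\big)=\eta_j+\epsilon\sigma\Gamma_{ij}.$$

All other attributes are constant. Let $h=b_X$ on $s_1$ and $h=0$ on $s_0$. The table states that $\Omega(z\mid s,y)$ is uniform.

Every repair has $X\perp Z\mid S$. If $\pi$ is the distribution of $X$ given $s_1$, then

$$\Omega\big(Y=1\mid s_1,(i,\sigma)\big)=\eta\cdot\pi+\epsilon\sigma(\Gamma\pi)_i.$$

The table makes this independent of $(i,\sigma)$, so $\Gamma\pi=0$. Averaging over the uniform $Z$ gives $F=\rho(\pi)$. Conversely, for every positive $\pi\in K$, the weight $\pi_X/\pi_X^\circ$ gives a repair that satisfies the table. So again $\mathrm{CUB}=\max_K\rho$. ∎

These two reductions use exponentially small gaps, so they rule out only exact computation. When neither end of an immorality is a parent of $C$, the data can also impose quadratic equations, and approximation becomes hard.

*Proof of Theorem 3.5(e).* We reduce from 1-in-3-SAT without negations, which is NP-complete [7, LO4]. Let its variables be $\xi_1,\dots,\xi_n$, and add a variable $\xi_0$.

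Let $J$ consist of a symbol $*$ and the triples $(i,k,\pm)$ with $0\le i,k\le n$. Fix a rational $\delta\in(0,1/2)$ with $(1-2\delta)^2\ge c$. Choose positive rationals $\mu_{ik}$ with $\mu_{00}=1-2\delta$ and $\sum\mu_{ik}+\delta\mu_{00}=1$. Define affine functions $\Xi_{ik}$ of a distribution $\pi$ on $J$ by

$$\pi_{(i,k,+)}=\mu_{ik}\big(\delta+(1-2\delta)\Xi_{ik}\big).$$

Consider the following system:

- $\pi_*=\delta\mu_{00}$, and $\pi_{(i,k,+)}+\pi_{(i,k,-)}=\mu_{ik}$ for all $i,k$;
- $\Xi_{ii}+\Xi_{kk}+\Xi_{ll}=\Xi_{00}$ for each clause $\{i,k,l\}$;
- $\Xi_{ik}=\Xi_{ii}\Xi_{kk}$ for all $i,k$, including $i=k$.

Its solutions are all positive. They correspond to the Boolean vectors $\xi_i=\Xi_{ii}$ that satisfy the clause equations. The vector $\xi=0$ gives a solution $\pi^\circ$. A solution with $\xi_0=1$ exists exactly when the instance is satisfiable.

Rewrite the system as $\gamma_{ik}(\pi)=\alpha_i(\pi)\alpha_k(\pi)$ for all $i,k$ in a common index set. For $0\le i,k\le n$, take $\alpha_i=\Xi_{ii}$ and $\gamma_{ik}=\Xi_{ik}$. Give each linear equation a new index $e$, with $\alpha_e=0$ and with $\gamma_{ee}$ the difference of its two sides. Set the remaining $\gamma_{ik}$ to zero. On the simplex these functions are linear forms, with coefficients $\alpha_i(j)$ and $\gamma_{ik}(j)$. All of them vanish at $\pi^\circ$.

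Apply the path construction with $\mathbf Q=\{X,Z\}$ and with $Y$ a fair coin. The values of $X$ and of $Z$ are pairs of an index and a sign, and

$$g\big((i,\sigma),(k,\sigma'),j\big)=\epsilon\sigma\alpha_i(j)+\epsilon\sigma'\alpha_k(j)+\epsilon^2\sigma\sigma'\gamma_{ik}(j).$$

The weight of a repair depends only on $S$ and $V_m$. Let $\pi$ be the distribution of $V_m$ given $S=s$. Given $s$, the distribution of $(X,Z)$ is proportional to

$$1+\epsilon\sigma\alpha_i(\pi)+\epsilon\sigma'\alpha_k(\pi)+\epsilon^2\sigma\sigma'\gamma_{ik}(\pi).$$

Its marginals are proportional to $1+\epsilon\sigma\alpha_i(\pi)$ and $1+\epsilon\sigma'\alpha_k(\pi)$. So the required independence $X\perp Z\mid S=s$ holds exactly when $\pi$ solves the system. By Lemma 4.2, every solution occurs in a repair.

Let $h=\mathbb 1(V_m=(0,0,+))$ on $s_1$, and $h=\mathbb 1(V_m=*)$ on $s_0$. Then $F=(1-2\delta)^2\xi_0$, where $\xi$ is the solution for group $s_1$. Hence $\mathrm{CUB}\ge c$ if the instance is satisfiable, and $\mathrm{CUB}=0$ otherwise. ∎

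Finally, the bound on the number of strata in Problem 3.3 cannot be dropped.

**Proposition 4.3.** *If $\mathrm{Dom}(\mathbf A)$ is part of the input, exact CRA is NP-hard for the diagram $C\leftarrow X\to A$, with $\mathbf A=\{A\}$ and with $S,Y$ isolated.*

*Proof.* Take a loopless digraph with $n$ vertices and $e\ge1$ arcs. Computing the largest number OPT of forward arcs in a vertex ordering is NP-hard, being the complement of feedback arc set [7, GT8]. Put $M=4e$ and $\delta=M^{-n}$.

Let $X$ be a uniform vertex. Given $X=x$, let $A$ equal each arc incident to $x$ with probability $1/(2e)$, each other arc with probability $\delta/(2e)$, and a dummy value otherwise. Let $h=1$ exactly when $S=s_1$ and $A$ is an arc with tail $X$.

Every positive distribution $\pi$ of $X$ gives a repair, and

$$(e+1)F=\sum_{(i,k)}\frac{\pi_i}{\pi_i+\pi_k+\delta(1-\pi_i-\pi_k)}.$$

Without the $\delta$ terms, this is the expected number of forward arcs when the vertices are sorted by independent exponential clocks with rates $\pi_i$. So the sum is at most OPT.

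Now take an optimal ordering and $\pi_i\propto M^{-\mathrm{rank}(i)}$. For a forward arc, $\pi_k/\pi_i\le1/M$ and $\delta/\pi_i\le2/M$, so its term is at least $1-3/M$. Hence $\mathrm{OPT}=\lceil(e+1)\,\mathrm{CUB}\rceil$. ∎

## 5 Related Work

The CRA problem, the fairness query and training under an upper bound on unfairness are due to Zhu et al. [1]. Range answers to aggregate queries over repairs go back to Arenas et al. [16]. Our classification is in the spirit of the data complexity classification of consistent query answering by Koutris and Wijsen [17].

In causal inference, Bareinboim, Tian and Pearl [12] give conditions for recovering a distribution exactly under selection. Evans and Didelez [3] observed that marginal independences constrain the unknown selection weights, and our reductions exploit this effect. Armen and Evans [2] reduce the study of selected Bayesian networks to the ancestors of the selection node. They also note the factorization of $\Delta$ from which Proposition 3.6 starts. These works do not compute ranges.

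General methods express sharp bounds as optimization problems. Duarte et al. [9] use polynomial programming, without a polynomial running time. Cortes-Gomez et al. [8] optimize over selection weights under moment constraints. They obtain a linear program for a single conditional mean, and use local optimization for nonconvex estimands. Liu, Wang and Altman [11] bound the effect of selection on the performance of a prediction model. Bellot [10] characterizes, for a class of confounded diagrams, when counterfactual bounds reduce to one linear program. To our knowledge, neither the exact algorithms nor the complexity boundary of Theorem 3.5 appears in earlier work.

Three techniques are borrowed. Support reduction by Carathéodory's theorem is a standard way to bound the cardinalities of hidden variables, as in Rosset, Gisin and Wolfe [14]. The treatment of Minkowski sums in fixed dimension follows the idea of Gritzmann and Sturmfels [15]. The encoding of Boolean assignments on a parabola is Matsui's [5].

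## 6 Conclusions

We replaced the closed-form bound on unfairness under selection bias by the exact consistent range. The immoralities among the ancestors of the selection node determine when this range can be computed efficiently for every placement of the protected attribute and the label.

The results have limits. The algorithms assume a known, strictly positive $\Delta$ and no latent attributes. Their exponents depend on the diagram and the number of strata, and can be very large. The hardness results concern label-downstream diagrams. If $S$ or $Y$ takes part in an immorality that is not benign, its binary domain may make the problem easier. For those diagrams we give valid bounds but no classification.

## References

[1] J. Zhu, S. Galhotra, N. Sabri, B. Salimi. Consistent range approximation for fair predictive modeling. *PVLDB* 16(11):2925–2938, 2023. arXiv:2212.10839.

[2] A. P. Armen, R. J. Evans. Towards characterising Bayesian network models under selection. arXiv:1811.05530, 2018.

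[3] R. J. Evans, V. Didelez. Recovering from selection bias using marginal structure in discrete models. *UAI Workshop on Advances in Causal Inference*, 2015.

[4] S. Basu, R. Pollack, M.-F. Roy. *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[5] T. Matsui. NP-hardness of linear multiplicative programming and related problems. *J. Global Optimization* 9:113–119, 1996.

[6] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[7] M. R. Garey, D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[8] S. Cortes-Gomez, M. Dulce, C. Patino, B. Wilder. Statistical inference under constrained selection bias. arXiv:2306.03302, 2023.

[9] G. Duarte, N. Finkelstein, D. Knox, J. Mummolo, I. Shpitser. An automated approach to causal inference in discrete settings. *J. Amer. Statist. Assoc.* 119, 2024.

[10] A. Bellot. A graphical criterion for linear causal bounds. arXiv:2611.33950, 2026.

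[11] K. Liu, M. Wang, R. B. Altman. A practical upper bound on selection bias effects in medical prediction models. arXiv:2606.00563, 2026.

[12] E. Bareinboim, J. Tian, J. Pearl. Recovering from selection bias in causal and statistical inference. *AAAI*, 2014.

[13] N. Kallus, A. Zhou. Residual unfairness in fair machine learning from prejudiced data. *ICML*, 2018.

[14] D. Rosset, N. Gisin, E. Wolfe. Universal bound on the cardinality of local hidden variables in networks. *Quantum Information and Computation* 18, 2018.

[15] P. Gritzmann, B. Sturmfels. Minkowski addition of polytopes: computational complexity and applications to Gröbner bases. *SIAM J. Discrete Math.* 6, 1993.

[16] M. Arenas, L. Bertossi, J. Chomicki, X. He, V. Raghavan, J. Spinrad. Scalar aggregation in inconsistent databases. *Theoretical Computer Science* 296, 2003.

[17] P. Koutris, J. Wijsen. Consistent query answering for self-join-free conjunctive queries under primary key constraints. *ACM Trans. Database Systems* 42, 2017.
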